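# The Exact Price of Weighted-Average Estimation with Many Types and Flat Manipulation Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal estimates an outcome under squared loss from an input that an agent can falsify. With two types, a weighted average of the conditional and unconditional expectations is known to be optimal. We allow any finite number of types. Each agent has a private cost that is the same for every false report, with a continuous, full-support distribution that may depend on his type. Within a type, agents with lower costs have weakly lower expected outcomes. Under a mild smoothness condition, we find the optimal estimator and the exact worst-case performance of weighted averages. If the best weighted average obtains a share $r$ of the accuracy gain available without manipulation, then no estimator obtains more than $r(1+\ln(1/r))$. This bound is sharp for every $r\in(0,1)$. A weight drawn from one fixed distribution obtains, in expectation, a share within $1/e$ of the optimum.

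## 1 Introduction

A search engine that sells clicks has to predict the click-through rate (CTR) of each ad. Advertisers gain from high predictions, and they control some of the inputs, such as the landing page. The more heavily the engine relies on such an input, the less the input reveals.

The paper [1] studies this problem with two types of ad and two landing pages. Its main result is that the optimal estimate has the form

$$\hat y(x)=\alpha E[y\mid x]+(1-\alpha)E[y],$$

with expectations taken in the equilibrium that $\hat y$ induces. The engine can therefore keep its usual learning algorithm and tune one number. Real inputs take more than two values, however, and a third value is enough to break the result.

**Example 1.** Ads are good, fair or poor, with CTRs of 4, 3 and 2 percent. A share $12\varepsilon$ is fair and a share $\varepsilon$ is poor. Each type has its own landing page, and an advertiser switches pages if this raises his estimate by more than one point. We compute the squared error in the estimated CTR to first order in $\varepsilon$.

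Ignoring the page gives error $16\varepsilon$. With weight $\alpha\le 1/2$ nobody switches, and the error is $16(1-\alpha)^2\varepsilon\ge4\varepsilon$. With $\alpha>1/2$ the poor ads pose as good ones, which alone contributes $4\varepsilon$. In contrast, estimating 4 for the good page and 3 for both other pages deters all switching and has error $\varepsilon$.

We determine how much of the theorem of [1] survives. We keep its flat cost of distortion, under which an agent pays the same amount for any false report. We allow any finite number of types, cost distributions that depend on the type, and adverse selection into manipulation. Let $\sigma^2$ be the reduction in squared error that the input would give if it could not be manipulated. Let $r^*$ and $r$ be the shares of $\sigma^2$ obtained by the optimal estimator and by the best weighted average. Under the assumptions of Section 2 we prove the following.

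* An optimal estimator has a cap and shrinks each lower conditional expectation toward that cap. With two types this is the theorem of [1].
* For every number of types, $r^*\le r(1+\ln(1/r))$. For instance, $r^*\ge0.99$ forces $r>0.86$. The bound is sharp even when costs are independent of types.
* A random weight, chosen with no knowledge of the costs, has expected error at most $\sigma^2/e$ above the optimum. No method of choosing the weight has a better worst-case guarantee.

The last result addresses a difficulty raised in [1], namely that the right weight depends on an unknown cost distribution. The main step is an inequality that bounds the gain of every estimator by an average, over $\alpha$, of the information revealed in the equilibrium with weight $\alpha$.

The closest work on underusing manipulable data considers linear rules and quadratic costs. Frankel and Kartik [2] show that the best linear rule is flatter than the fixed point of retraining, and Ball [3] treats several features. Kaur et al. [4] bound the gap between ridge regression with feature selection and the best linear rule, in terms of the cost matrix. Our cost model is different, our benchmark is the best of all estimation functions, and our bound contains no cost parameters. Lam [5] shows that a capped conditional expectation is optimal when each agent either manipulates for free or never manipulates. Proposition 2 is a counterpart for continuously distributed flat costs.

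Two ingredients come from elsewhere. Equilibria in which liars spread over the highest reports appear in Khalmetski and Sliwka [6]. The log-uniform lottery, the equal-revenue distribution and the constant $1/e$ are familiar from monopoly pricing [7, 8]. It is the inequality of Theorem 4 that makes these pricing arguments applicable here.

## 2 The Model

An agent has a type $\theta$ in a set $\Theta$ of size $n\ge2$, with probabilities $p_\theta>0$. He also has a distortion cost $c>0$ and a bounded outcome $y$. The principal commits to an estimation function $\hat y:\Theta\to\mathbb R$. The agent observes $(\theta,c)$ and chooses a report $x\in\Theta$, possibly at random, to maximize

$$\hat y(x)-c\,1\{x\ne\theta\}.$$

The principal minimizes $E[(y-\hat y(x))^2]$. Let $F_\theta$ be the distribution function of $c$ given $\theta$, and put

$$q_\theta(s)=p_\theta(1-F_\theta(s)),\qquad \nu_\theta(s)=E[y\mid\theta,\ c\ge s],\qquad m_\theta=\nu_\theta(0).$$

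Two assumptions are in force throughout.

**(A1)** Each $F_\theta$ is continuous and strictly increasing on $[0,\infty)$, with $F_\theta(0)=0$.

**(A2)** $E[y\mid\theta,c]$ is nondecreasing in $c$, and each $\nu_\theta$ is continuously differentiable.

By (A2), each $\nu_\theta$ is nondecreasing. The model of [1] has $n=2$, a common cost distribution, and constant functions $\nu_\theta$.

We normalize $E[y]=0$, write $m_{\max}=\max_\theta m_\theta$, and assume $\sigma^2=\sum_\theta p_\theta m_\theta^2>0$.

Given $\hat y$, let $M=\max_x\hat y(x)$ and $s_\theta=M-\hat y(\theta)$. An agent who distorts chooses a report with estimate $M$. The estimate that the agent receives is therefore, almost surely,

$$S=M-s_\theta1\{c\ge s_\theta\}.\tag{1}$$

The *gain* of $\hat y$ is $G(\hat y)=E[y^2]-E[(y-S)^2]$. By (1),

$$G(\hat y)=\sum_\theta q_\theta(s_\theta)\,s_\theta\,\bigl(2(M-\nu_\theta(s_\theta))-s_\theta\bigr)-M^2.\tag{2}$$

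Let $G^*=\sup_{\hat y}G(\hat y)$ and $r^*=G^*/\sigma^2$.

For $\alpha\in(0,1]$, we call $\hat y$ an *$\alpha$-average* if $\hat y(x)=\alpha E[y\mid x]+(1-\alpha)E[y]$ for every $x$, under some optimal reporting strategy against $\hat y$. These conditional expectations are well defined, because (A1) gives every report positive probability.

## 3 Results

Section 3.1 finds an optimal estimation function when all distributions are known. Section 3.2 compares it with $\alpha$-averages and contains the main theorem. Section 3.3 considers the agent's payoff.

### 3.1 Estimation Functions

Once the highest estimate is fixed, (2) separates across types. Define

$$B_\theta(M)=\max_{s\ge0}\ q_\theta(s)\,s\,\bigl(2(M-\nu_\theta(s))-s\bigr),\qquad R(M)=\sum_\theta B_\theta(M)-M^2.$$

**Proposition 2.** *We have $G^*=\max_{0\le M\le m_{\max}}R(M)$. For a maximizer $M$, there are weights $\alpha_x\in(0,1]$ such that*

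$$\hat y(x)=\begin{cases}M,&m_x\ge M,\\ \alpha_xE[y\mid x]+(1-\alpha_x)M,&m_x<M\end{cases}$$

*is optimal. If $n=2$, this function is an $\alpha$-average.*

**Proof.** If $M\le m_\theta$, the unique maximizer in $B_\theta(M)$ is $s=0$. If $M>m_\theta$, the objective is continuous, positive for small $s>0$ and negative for large $s$. It then has a maximizer $s>0$, and $u=M-\nu_\theta(s)>0$. If $s>u$, replacing $s$ by $u$ would give at least $q_\theta(s)u^2>q_\theta(s)s(2u-s)$. Hence

$$0<s\le M-\nu_\theta(s).\tag{3}$$

By (2), an estimation function with highest value $M$ has gain at most $R(M)$. When $M\le m_{\max}$, the maximizers $s_\theta$ attain this bound, since at least one of them is zero.

Each $B_\theta$ is convex and nondecreasing, so $R$ is locally Lipschitz and increases on $(-\infty,0]$. For $M>m_{\max}$, the left derivative of $B_\theta$ is at most $2q_\theta(s)s$, which by (3) is at most $2p_\theta(M-m_\theta)$. These bounds sum to $2M$, so $R$ is nonincreasing on $[m_{\max},\infty)$. This proves the formula for $G^*$.

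A report $x$ with $m_x<M$ is sent only by truthful agents, so $E[y\mid x]=\nu_x(s_x)$. Take $\alpha_x=s_x/(M-\nu_x(s_x))$, which lies in $(0,1]$ by (3).

Now let $n=2$. Write $s$, $q$ and $\nu$ for the values of $s_\theta$, $q_\theta(s_\theta)$ and $\nu_\theta(s_\theta)$ at the lower type. Let $T$ be the conditional expectation at the other report. A constant shift of $\hat y$ does not change the reports, so optimality gives $E[S]=0$, that is, $M=qs$. Also $E[y]=0$ gives $T=q(T-\nu)$. Thus (3) becomes

$$0<s\le\frac{-\nu}{1-q}=T-\nu.$$

With $\alpha=s/(T-\nu)$, the two estimates are $M=\alpha T$ and $M-s=\alpha\nu$. ∎

### 3.2 Estimation Strategies

Proposition 2 uses the cost distribution of every type. The strategy proposed in [1] needs only a weight, which it applies to running averages of the data. Its steady states are the $\alpha$-averages. All of our guarantees concern these steady states. As in [1], convergence of the running averages is not proved.

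We first show that each weight determines a single steady state. Write

$$w(\alpha)=2\alpha-\alpha^2.$$

**Proposition 3.** *For each $\alpha\in(0,1]$ there is exactly one $\alpha$-average. Its gain is $w(\alpha)V(\alpha)$, where $V(\alpha)$ is the variance of $E[y\mid x]$ in its equilibrium. The function $V$ is continuous, satisfies $V\le\sigma^2$, and tends to $\sigma^2$ as $\alpha\to0$.*

**Proof.** For $(\alpha,t)\in[0,1]\times[0,m_{\max}]$, consider the equation

$$s=\alpha\,(t-\nu_\theta(s))_+ .$$

The right side is continuous and nonincreasing in $s$. It is nondecreasing and Lipschitz in $(\alpha,t)$, uniformly in $s$. So there is a unique solution $\delta_\theta(\alpha,t)\ge0$, and this solution is nondecreasing and Lipschitz in $(\alpha,t)$. Put

$$g_\theta(\alpha,t)=\bigl(t-\nu_\theta(\delta_\theta(\alpha,t))\bigr)_+,\qquad h(\alpha,t)=\sum_\theta q_\theta(\delta_\theta(\alpha,t))\,g_\theta(\alpha,t)-t.$$

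The function $h$ is continuous, and it is nonincreasing in $\alpha$. Raising $t$ by $\Delta$ raises the term of type $\theta$ by at most $p_\theta\Delta$, and the term of a highest type is always zero. Hence $h$ is strictly decreasing in $t$. Moreover,

$$h(\alpha,0)\ge0,\qquad h(\alpha,m_{\max})\le\sum_\theta p_\theta(m_{\max}-m_\theta)-m_{\max}=0.$$

The second inequality is an equality at $\alpha=0$, and by (A1) it is strict for $\alpha>0$.

It follows that $h(\alpha,\cdot)$ has a unique root $T_\alpha$. The root is continuous and nonincreasing in $\alpha$, with $T_0=m_{\max}$ and $T_\alpha<m_{\max}$ for $\alpha>0$. Write $\delta_\theta(\alpha)$ and $g_\theta(\alpha)$ for the values at $t=T_\alpha$, and define

$$\mu_\alpha=T_\alpha-g_\theta(\alpha)\,1\{c\ge\delta_\theta(\alpha)\}.\tag{4}$$

The equation $h=0$ says that $E[\mu_\alpha]=0$. For $\alpha>0$, the three conditions $\delta_\theta(\alpha)>0$, $g_\theta(\alpha)>0$ and $m_\theta<T_\alpha$ are equivalent.

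*Existence.* Let $\hat y(x)=\alpha(T_\alpha-g_x(\alpha))$. An agent distorts when $c<\delta_\theta(\alpha)$. A report with $m_x<T_\alpha$ has conditional expectation $\nu_x(\delta_x(\alpha))=T_\alpha-g_x(\alpha)$, as required. Since $E[y-\mu_\alpha]=0$, it follows that

$$E\bigl[(y-T_\alpha)1\{c<\delta_\theta(\alpha)\}\bigr]=-\sum_xp_x(m_x-T_\alpha)_+ .$$

Let every distorting agent choose $x$ with probability proportional to $p_x(m_x-T_\alpha)_+$. Then each report with $m_x\ge T_\alpha$ has conditional expectation $T_\alpha$. So $\hat y$ is an $\alpha$-average, and $E[y\mid x]=\mu_\alpha$.

*Uniqueness.* Take any $\alpha$-average, and let $T=\max_xE[y\mid x]\ge0$. A report with $E[y\mid x]<T$ is sent only by truthful agents. Hence $s_x=\alpha(T-\nu_x(s_x))$ for such a report.

By (A2), every distorting agent has $E[y\mid\theta,c]\le\nu_\theta(s_\theta)<T$. A report with $E[y\mid x]=T$ must therefore have $m_x\ge T$. Thus $T\le m_{\max}$, and $s_x=\delta_x(\alpha,T)$ for all $x$. Now $E[y]=0$ gives $h(\alpha,T)=0$, so $T=T_\alpha$.

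*Gain.* Since $E[y\mu_\alpha]=E[\mu_\alpha^2]=V(\alpha)$, the gain is $(2\alpha-\alpha^2)V(\alpha)$. By (4),

$$V(\alpha)=\sum_\theta q_\theta(\delta_\theta(\alpha))\,g_\theta(\alpha)^2-T_\alpha^2\le\sum_\theta p_\theta(T_\alpha-m_\theta)^2-T_\alpha^2=\sigma^2.$$

The expression for $V$ is continuous on $[0,1]$, and equality holds at $\alpha=0$. ∎

The share obtained by the best weighted average is thus

$$r=\max_{\alpha}\ w(\alpha)V(\alpha)/\sigma^2\in(0,1].$$

We can now state the main result.

**Theorem 4.** *Under (A1) and (A2), for every finite number of types,*

$$G^*\le\int_0^1V(\alpha)\,dw(\alpha)=\int_0^12(1-\alpha)V(\alpha)\,d\alpha.\tag{5}$$

*Consequently,*

$$r\le r^*\le r\Bigl(1+\ln\frac1r\Bigr).$$

**Proof.** Fix any estimation function, and let $S$ be as in (1). The variables $S$ and $\mu_\alpha$ are all functions of $(\theta,c)$, so we can compare them agent by agent. Let $\rho_\alpha=y-\mu_\alpha$. Because $\mu_\alpha$ is a conditional expectation of $y$,

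$$E[\rho_\alpha]=0,\qquad E[\rho_\alpha1\{\mu_\alpha=T_\alpha\}]=0,\qquad E[\rho_\alpha y]=E[y^2]-V(\alpha).\tag{6}$$

The following lemma limits how much of the residual at one weight the estimate $S$ can explain.

**Lemma 5.** *For every $\beta\in(0,1]$,*

$$E[\rho_\beta S]\le\int_0^\beta E[\rho_\beta\mu_\alpha]\,d\alpha.$$

**Proof.** Put $b_\theta=\delta_\theta(\beta)$. Define $P_\theta(0)=0$ and, for $s>0$,

$$\begin{aligned}P_\theta(s)&=-E\bigl[\rho_\beta\,1\{\text{the type is }\theta,\ c\ge s\}\bigr]\\&=q_\theta(s)\bigl(T_\beta-\nu_\theta(s)\bigr)-g_\theta(\beta)\,q_\theta(\max\{s,b_\theta\}).\end{aligned}$$

If $b_\theta>0$, then on $(0,b_\theta]$ the first term is a product of positive nonincreasing functions, the second term is constant, and $P_\theta(b_\theta)=0$. So $P_\theta$ is nonnegative and nonincreasing on that interval. For $s>b_\theta$ we always have $P_\theta(s)\le0$, because $T_\beta-\nu_\theta(s)\le g_\theta(\beta)$. These facts, together with (1) and $E[\rho_\beta]=0$, give

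$$E[\rho_\beta S]=\sum_\theta s_\theta P_\theta(s_\theta)\le\sum_\theta\int_0^{b_\theta}P_\theta(s)\,ds.\tag{7}$$

We evaluate each integral along the path $s=\delta_\theta(\alpha)$, which runs from $0$ to $b_\theta$ as $\alpha$ runs from $0$ to $\beta$. Fix $\theta$ and drop the subscript. The path need not be monotone. It is continuous and of bounded variation, however, since $\delta(\alpha,t)$ is Lipschitz and $T_\alpha$ is continuous and monotone. The chain rule for Stieltjes integrals gives

$$\int_0^bP(s)\,ds=\int_0^\beta P(\delta(\alpha))\,d\delta(\alpha).$$

To handle the possible jump of $P$ at zero, apply the rule to the continuous functions $P(s)\min\{1,ks\}$ and let $k\to\infty$ by dominated convergence.

Where $\delta(\alpha)>0$ we have $\delta(\alpha)=\alpha(T_\alpha-\nu(\delta(\alpha)))$, and therefore

$$d\delta=g(\alpha)\,d\alpha+\alpha\,dT_\alpha-\alpha\,\nu'(\delta)\,d\delta.$$

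Everywhere else $P(\delta(\alpha))=0$. Setting $\Gamma(s)=\int_0^sP(v)\nu'(v)\,dv$, we obtain

$$\int_0^bP(s)\,ds=\int_0^\beta P(\delta(\alpha))g(\alpha)\,d\alpha+\int_0^\beta\alpha P(\delta(\alpha))\,dT_\alpha-\int_0^\beta\alpha\,d\Gamma(\delta(\alpha)).\tag{8}$$

We treat the three integrals on the right in turn.

For the first, (4) and $E[\rho_\beta]=0$ show that, for $\alpha>0$,

$$\sum_\theta P_\theta(\delta_\theta(\alpha))\,g_\theta(\alpha)=-E[\rho_\beta(T_\alpha-\mu_\alpha)]=E[\rho_\beta\mu_\alpha].$$

For the second, let $0<\alpha\le\beta$. Then $\mu_\beta\le T_\beta\le T_\alpha$, so $\rho_\beta\ge y-T_\alpha$. By (6),

$$\begin{aligned}\sum_\theta P_\theta(\delta_\theta(\alpha))&=-E[\rho_\beta1\{\mu_\alpha<T_\alpha\}]=E[\rho_\beta1\{\mu_\alpha=T_\alpha\}]\\&\ge E[(y-T_\alpha)1\{\mu_\alpha=T_\alpha\}]=0.\end{aligned}$$

Since $T_\alpha$ is nonincreasing, the second integrals have a nonpositive sum over types.

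For the third, $\nu'\ge0$ and the signs of $P$ show that $\Gamma$ is largest at $b$. Integration by parts gives

$$\int_0^\beta\alpha\,d\Gamma(\delta(\alpha))=\int_0^\beta\bigl(\Gamma(b)-\Gamma(\delta(\alpha))\bigr)\,d\alpha\ge0.$$

Summing (8) over types and using (7) proves the lemma. ∎

We return to the theorem. Let $\xi=\int_0^1\rho_\beta\,d\beta$. All the variables are bounded, so Fubini's theorem gives

$$E[\xi^2]=2\int_0^1\!\!\int_0^\beta E[\rho_\beta\rho_\alpha]\,d\alpha\,d\beta.$$

By Lemma 5 and the identity $\mu_\alpha+\rho_\alpha=y$,

$$2E[\xi S]+E[\xi^2]\le2\int_0^1\!\!\int_0^\beta E[\rho_\beta y]\,d\alpha\,d\beta=2\int_0^1\beta\,E[\rho_\beta y]\,d\beta.$$

Since $(y-S)^2\ge2\xi(y-S)-\xi^2$, it follows from (6) that

$$E[(y-S)^2]\ge\int_0^12(1-\beta)E[\rho_\beta y]\,d\beta=E[y^2]-\int_0^12(1-\beta)V(\beta)\,d\beta.$$

This proves (5). Finally, $V(\alpha)\le\sigma^2\min\{1,r/w(\alpha)\}$, and $w$ increases from $0$ to $1$. Hence

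$$r^*\le\int_0^1\min\{1,r/w\}\,dw=r+r\ln(1/r).\qquad∎$$

The next proposition shows that the bound cannot be improved, even if the only departure from [1] is the number of types.

**Proposition 6.** *Fix $r_0\in(0,1)$ and $n\ge3$. There is a sequence of models with $n$ types, in which $y$ is a function of $\theta$ and $c$ is independent of $\theta$, such that $r\to r_0$ and*

$$\liminf r^*\ge r_0\Bigl(1+(n-2)\bigl(1-r_0^{1/(n-2)}\bigr)\Bigr).$$

*As $n\to\infty$, the right side tends to $r_0(1+\ln(1/r_0))$.*

**Proof.** Let $k=n-2$. For $j=0,\dots,k$, put $w_j=r_0^{1-j/k}$ and define $\tau_j\in(0,1]$ by $w(\tau_j)=w_j$. Put $v_k=r_0$, and $v_j=r_0(1/w_j-1/w_{j+1})$ for $j<k$. Then

$$\sum_{i\ge j}v_i=\frac{r_0}{w_j},\qquad\sum_jv_j=1,\qquad\sum_jv_jw_j=r_0\bigl(1+k(1-r_0^{1/k})\bigr).$$

We describe the outcomes before centering. For small $\varepsilon>0$, type $j$ has outcome $-1/\tau_j$ and probability $\varepsilon v_j\tau_j^2$. One further type has outcome $0$ and the remaining probability. The mean outcome lies in $[-\varepsilon,0]$, and $\sigma^2=\varepsilon+O(\varepsilon^2)$. All types share a cost distribution $F$ that satisfies (A1), with $F(1)\le\varepsilon$ and $F(1+\varepsilon)\ge1-\varepsilon$.

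Estimating $0$ at the highest type's report and $-1$ at every other report has gain

$$(1-F(1))\,\varepsilon\sum_jv_jw_j+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ gives the claim about $r^*$.

Under an $\alpha$-average, the highest conditional expectation lies in $[-\varepsilon,0]$. Hence $(1-\varepsilon)\alpha/\tau_j\le\delta_j(\alpha)\le\alpha/\tau_j$ and, uniformly in $\alpha$,

$$V(\alpha)=\varepsilon\sum_jv_j\bigl(1-F(\delta_j(\alpha))\bigr)+O(\varepsilon^2).$$

Let $\lambda=(1+\varepsilon)/(1-\varepsilon)$, and let $j$ be the least index with $\alpha<\lambda\tau_j$. Such an index exists because $\tau_k=1$. For $i<j$ we have $\delta_i(\alpha)\ge1+\varepsilon$, so $V(\alpha)\le\varepsilon r_0/w_j+O(\varepsilon^2)$. Since $w$ is increasing and concave with $w(0)=0$, we also have $w(\alpha)\le\lambda w_j$.

Every $\alpha$-average therefore gains at most $\varepsilon r_0+O(\varepsilon^2)$. At $\alpha=\tau_0$ all the $\delta_j(\alpha)$ are at most $1$, and the gain is $\varepsilon r_0+O(\varepsilon^2)$. Thus $r\to r_0$. ∎

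Letting $r_0\to0$ shows that $r^*/r$ can come arbitrarily close to $n-1$ or exceed it. When costs carry no further information about outcomes, this is the worst case for a given $n$ up to a factor of two.

**Proposition 7.** *If every $\nu_\theta$ is constant, then $r^*\le2(n-1)\,r$.*

**Proof.** Take the optimum of Proposition 2. Label the types with $m_j<M$ as $1,\dots,K$, where $K\le n-1$, so that $\alpha_1\le\dots\le\alpha_K$. Put $u_j=M-m_j$, so that $s_j=\alpha_ju_j$. Let

$$D_i=\sum_{j\ge i}q_j(s_j)u_j^2,\qquad\Delta_i=w(\alpha_i)-w(\alpha_{i-1}),\qquad\alpha_0=0.$$

By (2) and $\sum_i\Delta_i\le1$,

$$G^*=\sum_i\Delta_iD_i-M^2\le\sum_i\Delta_i(D_i-M^2).$$

Let $\alpha=\alpha_i/2$, and consider an agent of type $j\ge i$ with $c\ge s_j\ge2\alpha u_j$. If he is truthful under the $\alpha$-average, then $\mu_\alpha\le m_j=M-u_j$. If he distorts, then $T_\alpha-m_j\ge2u_j$, so $\mu_\alpha\ge M+u_j$. In both cases $|\mu_\alpha-M|\ge u_j$, and therefore

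$$V(\alpha_i/2)=E[(\mu_\alpha-M)^2]-M^2\ge D_i-M^2.$$

Since $\Delta_i\le w(\alpha_i)\le2w(\alpha_i/2)$, each of the $K$ terms in the bound on $G^*$ is at most $2r\sigma^2$. ∎

The averaging measure in (5) does not depend on the model. This lets the principal choose a weight without knowing anything about costs.

**Corollary 8.** *Suppose the principal draws $Z$ uniformly from $[0,1]$ and then publicly commits to the $\alpha$-average with*

$$\alpha=1-\sqrt{1-e^{-Z}}.$$

*Her expected gain is at least $G^*-\sigma^2/e$. No rule for choosing $\alpha$ guarantees a smaller constant than $1/e$ in all models, even if the rule may depend on the model.*

**Proof.** The variable $w(\alpha)=e^{-Z}$ has density $1/w$ on $[1/e,1]$. The expected gain is therefore $\int_{\{w\ge1/e\}}V\,dw$. The remaining part of the integral in (5) is at most $\sigma^2/e$, because $V\le\sigma^2$. For the last claim, take $r_0=1/e$ and $n\to\infty$ in Proposition 6. ∎

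A single weight also suffices when only part of the input can be manipulated.

**Corollary 9.** *Suppose both parties observe a further input $z$, which takes finitely many values and cannot be manipulated. Suppose the assumptions of Section 2 hold given each value of $z$. Measure gains relative to the estimate $E[y\mid z]$, and let $\sigma^2=E[(E[y\mid\theta,z]-E[y\mid z])^2]$. Then Theorem 4 and Corollary 8 hold for the functions*

$$\hat y(x,z)=\alpha E[y\mid x,z]+(1-\alpha)E[y\mid z],$$

*with one weight for all $z$, when $G^*$ is the optimum over all functions of $(x,z)$.*

**Proof.** The quantities $G^*$, $V(\alpha)$ and $\sigma^2$ are averages over $z$ of their conditional versions. Averaging preserves (5), the bound $V\le\sigma^2$, and the formula $w(\alpha)V(\alpha)$ for the gain. The guarantees were derived from these three facts alone. ∎

### 3.3 Agent Surplus

In [1], the agent's expected payoff falls as the weight rises. The argument there uses the fact that a higher weight causes more distortion. With many types, a higher weight also lowers $T_\alpha$, so a type close to the top can stop distorting altogether. The conclusion nevertheless remains true.

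**Proposition 10.** *If every $\nu_\theta$ is constant, the agent's expected payoff under the $\alpha$-average is strictly decreasing in $\alpha$.*

**Proof.** The agent's payoff is $\alpha T_\alpha-\min\{c,\delta_\theta(\alpha)\}$. Its expectation is

$$U(\alpha)=\alpha T_\alpha-\sum_\theta\int_0^{\delta_\theta(\alpha)}q_\theta(s)\,ds.$$

The change of variables in Lemma 5, now with $\nu_\theta'=0$, gives

$$dU=-h(\alpha,T_\alpha)\,d\alpha+\alpha\Pr[\mu_\alpha=T_\alpha]\,dT_\alpha.$$

The first term is zero. The probability in the second is at least that of a highest type. A lowest type has $m_\theta<0$, so (A1) makes $h(\alpha,t)$ strictly decreasing in $\alpha$ for every $t\in[0,m_{\max}]$. Thus $T_\alpha$ is strictly decreasing, and so is $U$. ∎

## 4 Conclusion

With flat distortion costs and assumptions (A1) and (A2), a weighted average of the conditional and unconditional expectations is optimal for two types and can be suboptimal for three. Over all finite numbers of types, its worst-case performance is described exactly by $r^*\le r(1+\ln(1/r))$. In particular it gives up at most $\sigma^2/e$, and a principal who knows nothing about costs can secure this guarantee in expectation by drawing the weight at random.

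Three questions remain open here: the exact worst-case ratio for a fixed number of types, the convergence of running averages to the steady state, and the extension to costs that depend on which false report is sent.
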